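\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tf}{\tilde f}
\newcommand{\tL}{\tilde L_0}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{argmin}

\title{Matching sample complexity bounds for single-stage stochastic MPECs with a convex implicit objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

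\begin{document}
\maketitle

\begin{abstract}
We study single-stage stochastic mathematical programs with equilibrium constraints (SMPECs) in $n$ upper-level variables. The lower level is a strongly monotone stochastic variational inequality, and the implicit objective is convex and Lipschitz. Cui, Shanbhag, and Yousefian compute an $\epsilon$-solution from $\mathcal O(n^4\epsilon^{-2})$ upper-level samples and, at best, $\mathcal O(n^{12}\epsilon^{-6})$ lower-level samples. We determine both sample complexities in $n$ and $\epsilon$, up to logarithmic factors. {\bf (I) Upper bounds.} One zeroth-order scheme uses $\tO(\epsilon^{-2})$ upper-level samples and $\tO(\min\{n^2\epsilon^{-2},n\epsilon^{-4}\})$ lower-level samples, and evaluates each sample at $\mathcal O(n)$ points. The lower-level map need not be continuous in the upper-level variable. If every lower-level sample may be used only once, the second bound grows by a factor of $n$. {\bf (II) Lower bound.} Every scheme that evaluates the objective polynomially many times needs $\widetilde\Omega(\min\{n^2\epsilon^{-2},n\epsilon^{-4}\})$ lower-level samples, even if each sample reveals the entire random map.
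\end{abstract}

\section{Introduction}
This paper is concerned with the number of samples needed to solve
\begin{align}\tag{SMPEC$^{\bf 1s}$}\label{smpec}
\begin{aligned}
\min_{x,y}\quad & \E[\tf(x,y,\omega)]\\
\mbox{subject to}\quad & y\in \mathrm{SOL}(\Y,F(x,\bullet)),\qquad x\in\X,
\end{aligned}
\end{align}
where $\X\subseteq\R^n$ and $\Y\subseteq\R^m$ are compact convex sets and $F(x,y)\triangleq\E[G(x,y,\xi)]$. The set $\mathrm{SOL}(\Y,F(x,\bullet))$ consists of those $y\in\Y$ with $(y'-y)^TF(x,y)\ge0$ for all $y'\in\Y$. Such problems describe a leader whose followers reach an equilibrium under uncertainty, and they include bilevel programs with a constrained stochastic convex lower level. See \cite{LPR,CSY} for applications.

\medskip
\noindent{\bf\large 1.1. Problem of interest.} When $F(x,\bullet)$ is strongly monotone, the lower level has a unique solution $y(x)$, and \eqref{smpec} takes the implicit form
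\begin{equation}\tag{SMPEC$^{\bf imp}$}
f^*\triangleq\min_{x\in\X}f(x),\qquad f(x)\triangleq\E[\tf(x,y(x),\omega)].
\end{equation}
We assume that $f$ is convex and Lipschitz, and seek an {\em $\epsilon$-solution}, that is, a random $\hat x\in\X$ with $\E[f(\hat x)]-f^*\le\epsilon$. Neither $\tf$ nor the sample functions $\tf(\bullet,y(\bullet),\omega)$ need be convex or differentiable.

\medskip
\noindent{\bf\large 1.2. Gaps and contributions.} Cui, Shanbhag, and Yousefian \cite[Thm.~1]{CSY} combine spherical smoothing with inexact lower-level solutions. They obtain an $\epsilon$-solution from $\mathcal O(n^4\epsilon^{-2})$ upper-level samples and $\mathcal O(n^{4\bar\tau}\epsilon^{-2\bar\tau})$ lower-level samples, where their parameter conditions force $\bar\tau\ge3$. Later zeroth-order work on MPECs addresses stationarity in nonconvex, federated, or networked problems \cite{QSY,ESY,FP}, while \cite{AKG} treats smooth bilevel programs. We are not aware of an improvement of the convex single-stage theorem. Three gaps remain.

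\smallskip
\noindent(a) {\em Cost of inexactness.} With a smoothing radius of order $\epsilon$, a difference quotient is accurate to $\epsilon$ once $y(x)$ is accurate to $\epsilon^2$. This costs $\epsilon^{-4}$ samples per iteration. Sharper two-point estimators \cite{DJWW,Shamir} improve the dependence on $n$ but leave this cost in place.

\smallskip
\noindent(b) {\em Limits of one-point methods.} One may instead regard each inexact value of $f$ as an independent noisy observation. For that problem, Obozov, Dvinskikh, and Gasnikov \cite{ODG} show that $\tO(n^{2+1/\sqrt2}\epsilon^{-2})$ observations suffice, and Rajaraman and Han \cite{RH} show that $\Omega(\min\{n^{5/2}\epsilon^{-2},n^2\epsilon^{-4}\})$ are necessary. Section~\ref{sec:single} carries these bounds over to SMPECs. At high accuracy this route cannot go below $n^{5/2}\epsilon^{-2}$.

\smallskip
\noindent(c) {\em No theory for reused lower-level samples.} The scheme in \cite{CSY} evaluates each upper-level sample at two points, and the same can be done at the lower level. The usual analysis of such common random numbers needs samples that are Lipschitz in $x$, which is not assumed of $G$. Moreover, one-point lower bounds no longer apply once samples are reused.

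\begin{table}[t]
\centering\small
\caption{Complexity of an $\epsilon$-solution in $n$ and $\epsilon$. Logarithms are omitted and other constants are fixed. The upper-level projections of Theorem~\ref{thm:main} are taken in a variable metric.}\label{tab}
\medskip
\begin{tabular}{|l|l||c|c|c|}
\hline
\multicolumn{2}{|c||}{} & \cite[Thm.~1]{CSY} & Theorem~\ref{thm:main} & Lower bound\\
\hline
Upper & \# projections & $n^4\epsilon^{-2}$ & $\epsilon^{-2}$ & --\\
level & \# samples & $n^4\epsilon^{-2}$ & $\epsilon^{-2}$ & $\epsilon^{-2}$ \cite{NY}\\
& \# evaluations of $\tf$ & $n^4\epsilon^{-2}$ & $n\epsilon^{-2}$ & --\\
\hline
Lower & \# projections & $n^4\epsilon^{-2}$ & $n\epsilon^{-2}$ & --\\
level & \# samples & $n^{12}\epsilon^{-6}$ & $\min\{n^2\epsilon^{-2},n\epsilon^{-4}\}$ & $\min\{n^2\epsilon^{-2},n\epsilon^{-4}\}$ (Thm.~\ref{thm:lower})\\
& \# evaluations of $G$ & $n^{12}\epsilon^{-6}$ & $\min\{n^3\epsilon^{-2},n^2\epsilon^{-4}\}$ & --\\
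\hline
\end{tabular}
\end{table}

\medskip
\noindent{\bf Contributions.} Table~\ref{tab} summarizes the results.

\smallskip
\noindent{\bf(1)} {\em Upper bounds.} Theorem~\ref{thm:main} gives one scheme that attains all six bounds in the table. Each iteration evaluates a single random surrogate of $f$ at $2n$ Gaussian points. The error of the surrogate may be an irregular function of $x$. Orthogonality of Gaussian polynomials nevertheless bounds its effect on the gradient and Hessian estimates without a dimension factor.

\smallskip
\noindent{\bf(2)} {\em Lower bound.} Theorem~\ref{thm:lower} shows that the lower-level sample count is optimal up to logarithms among schemes with polynomially many objective evaluations. This includes the change of regime at $\epsilon\approx n^{-1/2}$.

\smallskip
Several ingredients come from earlier work. The upper-level iteration is a Gaussian online Newton method of the kind developed in \cite{LG,FHLM}. It is closest to that of Bakhtiari et al.\ \cite{BJLR}, who also use ordinary Gaussian smoothing. Lemma~\ref{lem:smooth}(ii) and the log-determinant argument are variants of theirs. Tolerance of a bias of about $\epsilon/n$ under one-point feedback appears in \cite[Thm.~5]{ODG}. Randomized multilevel estimators are taken from \cite{BG}, and were applied to approximate minimizers in \cite{Asi}. Spectral truncation of random matrices follows \cite{Minsker}. The lower bound builds on the hidden-direction argument of Li and Risteski \cite{LR}, who found the error threshold $\max\{\epsilon/n,\epsilon^2/\sqrt n\}$ for approximately convex minimization. What we add is the analysis with shared errors, the dimension-free upper-level sample count that accompanies it, and the conversion of this threshold into a sample lower bound.

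\medskip
\noindent{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\B$ for the unit ball, $\Pi$ for the Euclidean projection, and $\preceq$ for the semidefinite order. The letters $C$ and $c$ denote positive absolute constants that may change between lines. The symbol $\tO$ hides an absolute constant and a fixed power of $\ln(2+n+D/\eta_0+(L_0D+\tL D_\Y)/\epsilon)$, with parameters as defined next.

\section{Preliminaries}
Section~\ref{sec:def} states the assumptions and the oracle model. Section~\ref{sec:gauss} proves the smoothing inequality used in the analysis.

\subsection{Problem definition}\label{sec:def}
Fix $\eta_0>0$, and let $\X_0\triangleq\X+\eta_0\B$ and $\phi(x,\omega)\triangleq\tf(x,y(x),\omega)$. All functions are assumed jointly measurable.

\begin{assumption}[\bf Problem data]\label{ass}\

\noindent(a) $\X$ and $\Y$ are nonempty, compact, and convex, with diameters at most $D$ and $D_\Y$.

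\noindent(b) For every $x\in\X_0$, the map $F(x,\bullet)$ is $\mu_F$-strongly monotone and $L_F$-Lipschitz on $\Y$, and $\E\|G(x,y,\xi)-F(x,y)\|^2\le\nu^2$ for all $y\in\Y$.

\noindent(c) $\phi(\bullet,\omega)$ is $L_0(\omega)$-Lipschitz on $\X_0$, and $\tf(x,\bullet,\omega)$ is $\tL(\omega)$-Lipschitz on $\Y$ for every $x\in\X_0$, where $\E[L_0(\omega)^2]\le L_0^2$ and $\E[\tL(\omega)^2]\le\tL^2$.

\noindent(d) $f$ is finite and convex on $\X_0$.
\end{assumption}

\begin{remark}
This is the setting of \cite[Thm.~1]{CSY}. The variance bound $\nu_y^2\|y\|^2+\nu_G^2$ used there implies the one in (b), since $\Y$ is bounded. Conditions (b) and (d) are written there on $\X$. The proof uses them on $\X_0$, because it solves the lower level at perturbed points and invokes convexity of the smoothed objective.
\end{remark}

An {\em upper-level sample} is an independent draw of $\omega$, after which $\tf(\bullet,\bullet,\omega)$ can be evaluated. A {\em lower-level sample} is an independent draw of $\xi$, after which $G(\bullet,\bullet,\xi)$ can be evaluated. We count samples and evaluations separately. The constants in Assumption~\ref{ass} are positive and known, and we put
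\begin{equation}\label{eq:const}
\kappa\triangleq\frac{L_F}{\mu_F},\qquad \sigma\triangleq\frac{\tL\nu}{\mu_F},\qquad K_\epsilon\triangleq\frac{L_0^2D^2}{\epsilon^2},\qquad N_\epsilon\triangleq\frac{\sigma^2}{\epsilon^2}\min\{n^2,\,nK_\epsilon\}.
\end{equation}

\subsection{Properties of Gaussian smoothing}\label{sec:gauss}

\begin{lemma}[\bf A quadratic lower model]\label{lem:smooth}
Let $h:\R^n\to\R$ be convex and $L$-Lipschitz. For $z\sim N(0,I)$, let $\bar g\triangleq\E[h(z)z]$ and $\bar M\triangleq\E[h(z)(zz^T-I)]$.

\noindent(i) $\bar M=\E[\nabla h(z)z^T]\succeq0$ and $\tr\bar M\le L\sqrt n$.

\noindent(ii) If $p\ge1$, $\lambda\in(0,1]$, and $\lambda\|v\|\le1/p$, then
\[
h(0)-h(v)\le-\bar g^Tv-\tfrac\lambda4v^T\bar Mv+2\tr\bar M+3\cdot2^{-p}L(n+\|v\|).
\]
\end{lemma}
\begin{proof}
(i) The function $H(u)\triangleq\E[h(u+z)]$ is smooth and convex. Gaussian integration by parts gives $\nabla H(0)=\bar g$, $\nabla^2H(0)=\bar M$, and $\nabla^2H(u)=\E[\nabla h(u+z)z^T]$. This proves (i), and also shows that $0\preceq\nabla^2H(u)\preceq LI$ for all $u$.

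(ii) Mollification preserves convexity and the Lipschitz constant, and converges uniformly. We may therefore assume that $h$ has a bounded continuous Hessian. Let $\varphi$ be the standard Gaussian density and let $\|d\|\le1/p$. Apply the inequality $t\le2+2^{-p}t^{p+1}$, valid for $t\ge0$, to $t=\varphi(z-d)/\varphi(z)$. This gives
\[
\varphi(z-d)\le2\varphi(z)+2^{-p}e^{p(p+1)\|d\|^2/2}\,\varphi(z-(p+1)d),
\]
where the exponential is at most $e$. Multiply by $\nabla^2h(u+z)\succeq0$ and integrate. With $\vartheta\triangleq3\cdot2^{-p}L$, we obtain
\begin{equation}\label{eq:stable}
\nabla^2H(u+d)\preceq2\nabla^2H(u)+\vartheta I\qquad\mbox{for all $u$ and all }\|d\|\le1/p.
\end{equation}
By convexity, $h(v)\ge h(\lambda v+z)+\nabla h(\lambda v+z)^T((1-\lambda)v-z)$. Taking expectations and writing $\psi(t)\triangleq H(tv)$, we get
\begin{align*}
h(v)&\ge\psi(\lambda)+(1-\lambda)\psi'(\lambda)-\tr\nabla^2H(\lambda v)\\
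&=H(0)+\bar g^Tv+\int_0^\lambda(1-t)\psi''(t)\,dt-\tr\nabla^2H(\lambda v).
\end{align*}
By \eqref{eq:stable}, $\tr\nabla^2H(\lambda v)\le2\tr\bar M+n\vartheta$, and $\psi''(t)\ge\frac12(v^T\bar Mv-\vartheta\|v\|^2)$ on $[0,\lambda]$. Since $\lambda/2\le\int_0^\lambda(1-t)\,dt\le\lambda$ and $\lambda\|v\|\le1$, the integral is at least $\frac\lambda4v^T\bar Mv-\vartheta\|v\|$. Finally, $H(0)\ge h(0)$ by Jensen's inequality.
\end{proof}

\section{A zeroth-order Newton method for single-stage SMPECs}
We describe the scheme in Section~\ref{sec:scheme}, study its estimators in Section~\ref{sec:est}, and derive the rate and complexity bounds in Section~\ref{sec:rate}.

\subsection{An implicit scheme with shared samples}\label{sec:scheme}
The lower level is handled by a standard mini-batch projection method.

\begin{algorithm}[H]
\caption{Projection method for the lower level}\label{alg:low}
\begin{algorithmic}[1]
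\STATE {\bf input:} $x\in\X_0$, accuracy $\delta>0$, a fixed $y_0\in\Y$, and a stream of samples $\xi_1,\xi_2,\dots$
\STATE Set $T(\delta):=\lceil\kappa^2\ln(2+2D_\Y^2/\delta^2)\rceil$, $B:=B(\delta):=\lceil2\nu^2/(L_F^2\delta^2)\rceil$, and $\alpha:=\mu_F/L_F^2$
\FOR{$t=0,\dots,T(\delta)-1$}
\STATE $y_{t+1}:=\Pi_\Y\big[y_t-\frac\alpha B\sum_{i=1}^BG(x,y_t,\xi_{tB+i})\big]$
\ENDFOR
\STATE Return $y_{T(\delta)}$
\end{algorithmic}
\end{algorithm}

\begin{definition}[\bf Parameters]\label{def:par}
Given a horizon $K\ge1$, let $p:=\lceil C_0\ln(2nK)\rceil$ and
\begin{gather*}
R:=\max\Big\{\min\{np^3,\sqrt{nK}\},\ \frac{4\sqrt{np}\,D}{\eta_0}\Big\},\qquad r:=\frac DR,\qquad s:=L_0r,\\
\gamma:=\frac R{s\sqrt K},\qquad\rho:=\frac1{2p^2s\sqrt K},\qquad\beta:=\frac s{p\sqrt K},\qquad\delta_j^2:=\frac{2^{-j}s^2}{p\tL^2}\quad(0\le j\le p).
\end{gather*}
Here $C_0$ is a large absolute constant, fixed in the proof of Theorem~\ref{thm:main}(a). In particular $p\ge3$, $2^p\ge p^2nK$, and $R\ge1$. The constants $C$ in that proof and in the lemmas do not depend on $C_0$.
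\end{definition}

A {\em seed} $\zeta=(\omega,\ell,\xi_1,\xi_2,\dots)$ has independent components, with $\PP(\ell=j)=2^{-j}$ for $j\ge1$. A sample $\xi_i$ is drawn only when it is first needed. Let $y^{(j)}(x)$ be the output of Algorithm~\ref{alg:low} with accuracy $\delta_j$ on this stream. The seed defines the surrogate
\begin{equation}\label{eq:ml}
\hat\phi(x,\zeta)\triangleq\tf(x,y^{(0)}(x),\omega)+\mathbf 1_{\{\ell\le p\}}2^\ell\big[\tf(x,y^{(\ell)}(x),\omega)-\tf(x,y^{(\ell-1)}(x),\omega)\big].
\end{equation}
The upper level maintains a Gaussian distribution with mean $x_k$ and covariance $A_k^{-1}$. For a symmetric matrix, $\clip(\cdot)$ keeps the eigenvectors and projects each eigenvalue onto $[-\frac1{2p},\frac1{2p}]$. This keeps every $A_k$ positive definite.

\begin{algorithm}[H]
\caption{Zeroth-order Newton method with shared samples}\label{alg:up}
\begin{algorithmic}[1]
\STATE {\bf input:} $x_0\in\X$, $K$, the parameters of Definition~\ref{def:par}, and $A_0:=r^{-2}I$
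\FOR{$k=0,\dots,K-1$}
\STATE Set $S_k:=A_k^{-1/2}$. Draw a fresh seed $\zeta_k$ and independent $z_1,z_1',\dots,z_n,z_n'\sim N(0,I)$
\STATE If some $\|S_kz_i\|$ or $\|S_kz_i'\|$ exceeds $\eta_0$, stop and return $x_0$ (safeguard)
\STATE $Y_i:=\hat\phi(x_k+S_kz_i,\zeta_k)-\hat\phi(x_k+S_kz_i',\zeta_k)$ for $i=1,\dots,n$
\STATE $g_k:=\frac1n\sum_iY_iz_i$,\quad $M_k:=\frac1n\sum_iY_i(z_iz_i^T-I)$,\quad $\Delta_k:=\clip(\rho M_k)$
\STATE $x_{k+1}:=\argmin_{x\in\X}\|S_k^{-1}(x-x_k)+\gamma g_k\|$
\STATE $A_{k+1}:=S_k^{-1}(I+\Delta_k)S_k^{-1}$
\ENDFOR
\STATE Return $\frac1K\sum_{k=0}^{K-1}x_k$
\end{algorithmic}
\end{algorithm}

One run succeeds with constant probability. To obtain a bound in expectation, we select the best of a few runs. The constant $C_1$ is that of Theorem~\ref{thm:main}(a).

\begin{algorithm}[H]
\caption{Complete scheme}\label{alg:all}
\begin{algorithmic}[1]
\STATE Set $K:=\lceil9C_1^2K_\epsilon\rceil$, $J:=\lceil\log_2(3L_0D/\epsilon)\rceil$, and $N:=\lceil144JK_\epsilon\rceil$
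\STATE Run Algorithm~\ref{alg:up} independently $J$ times, with outputs $u_1,\dots,u_J$
\STATE Compute $\hat y_j$ by Algorithm~\ref{alg:low} at $u_j$, with accuracy $\epsilon/(12\sqrt J\tL)$ and fresh samples
\STATE Draw fresh $\omega_1,\dots,\omega_N$ and return a point $u_j$ minimizing $V_j:=\frac1N\sum_i\tf(u_j,\hat y_j,\omega_i)$
\end{algorithmic}
\end{algorithm}

\subsection{Properties of the estimators}\label{sec:est}
Assumption~\ref{ass} is in force for the rest of this section.

\begin{lemma}[\bf Properties of the surrogate]\label{lem:ml}
Let $x\in\X_0$, $\Err(x,\zeta)\triangleq\hat\phi(x,\zeta)-\phi(x,\omega)$, and $T\triangleq T(\delta_p)$.

\noindent{\bf(a)} The output of Algorithm~\ref{alg:low} satisfies $\E\|y_{T(\delta)}-y(x)\|^2\le\delta^2$.

\noindent{\bf(b)} $|\E[\Err(x,\zeta)]|\le\beta$ and $\E[\Err(x,\zeta)^2]\le14s^2$.

\noindent{\bf(c)} Computing $\hat\phi(x,\zeta)$ takes at most three evaluations of $\tf$, at most $3T$ projections on $\Y$, and in expectation at most $CT(1+p^2\sigma^2/(\kappa^2s^2))$ evaluations of $G$. The set of samples that are read does not depend on $x$.
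\end{lemma}
\begin{proof}
{\bf(a)} We have $y(x)=\Pi_\Y[y(x)-\alpha F(x,y(x))]$, the projection is nonexpansive, and the mini-batch error is conditionally centered. Hence
\[
\E\|y_{t+1}-y(x)\|^2\le(1-2\alpha\mu_F+\alpha^2L_F^2)\,\E\|y_t-y(x)\|^2+\alpha^2\nu^2/B.
\]
The contraction factor equals $1-\kappa^{-2}$, and $\kappa^2\alpha^2=L_F^{-2}$. The final error is thus at most $e^{-T(\delta)/\kappa^2}D_\Y^2+\nu^2/(L_F^2B)\le\delta^2$.

{\bf(b)} Let $e_j\triangleq\tf(x,y^{(j)}(x),\omega)-\phi(x,\omega)$. Since $\omega$ is independent of the stream, (a) gives $\E[e_j^2]\le\tL^2\delta_j^2$. Now $\Err=e_0+\mathbf 1_{\{\ell\le p\}}2^\ell(e_\ell-e_{\ell-1})$, and $\ell$ is independent of the $e_j$. Averaging over $\ell$ gives a telescoping sum, so $|\E[\Err]|=|\E[e_p]|\le2^{-p/2}s\le\beta$. Likewise,
\[
\E[\Err^2]\le2\tL^2\delta_0^2+4\tL^2\sum_{j=1}^p2^j(\delta_j^2+\delta_{j-1}^2)=(2+12p)\frac{s^2}p\le14s^2 .
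\]

{\bf(c)} There are at most three calls of Algorithm~\ref{alg:low}, and their lengths depend only on $\ell$. The expected number of evaluations of $G$ is at most $T\big(B(\delta_0)+2\sum_{j=1}^p2^{-j}B(\delta_j)\big)$. It remains to note that $B(\delta_j)\le1+2^{j+1}p\sigma^2/(\kappa^2s^2)$.
\end{proof}

For the analysis it is convenient to remove the safeguard. Extend $f$ to $\R^n$ by $f(x):=\min_{u\in\X_0}\{f(u)+L_0\|x-u\|\}$, which is convex and $L_0$-Lipschitz. With $x'=\Pi_{\X_0}[x]$, set
\[
\phi(x,\omega):=f(x)+\phi(x',\omega)-f(x'),\qquad\Err(x,\zeta):=\Err(x',\zeta),\qquad\hat\phi:=\phi+\Err.
\]
These functions agree with the original ones on $\X_0$. On all of $\R^n$ we have $\E[\phi(x,\omega)]=f(x)$, Lemma~\ref{lem:ml}(b) holds, and $\phi(\bullet,\omega)$ is Lipschitz with constant $L(\omega)\triangleq L_0(\omega)+2L_0$. The {\em ideal run} is Algorithm~\ref{alg:up} with this $\hat\phi$ and without the safeguard. It agrees with the actual run unless the safeguard is triggered. All iterates below refer to the ideal run.

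Let $\E_k$ denote expectation given the history before iteration $k$. Let $\bar g_k$ and $\bar M_k$ be the quantities of Lemma~\ref{lem:smooth} for $h_k(u)\triangleq f(x_k+S_ku)$. The next lemma is where sharing is used. None of its bounds has a factor of $n$, although a single seed serves all $2n$ points.

\begin{lemma}[\bf Properties of the gradient and Hessian estimates]\label{lem:mom}
On the event $\{\|S_k\|\le2r\}$, the following hold.

\noindent{\bf(a)} $\|\E_k[g_k]-\bar g_k\|\le\sqrt2\beta$ and $\E_k\|g_k\|^2\le Cs^2$.

\noindent{\bf(b)} $\|\E_k[\Delta_k]-\rho\bar M_k\|\le\dfrac C{p^3K}$ and $\E_k[\Delta_k^2]\preceq\dfrac C{p^4K}I$.
\end{lemma}
\begin{proof}
All expectations are conditional on the history. Write $(z,z',Y)$ for $(z_1,z_1',Y_1)$. Let $\Theta(z)$ be either $z$ or $(zz^T-I)u$, where $u$ is a fixed unit vector. Then $\E[\Theta]=0$ and $\E\|\Theta\|^4\le Cn^2$, while $\E[\Theta\Theta^T]$ equals $I$ or $I+uu^T$. Applying the Cauchy--Schwarz inequality to $a^T\Theta$ for unit vectors $a$, we find that every square-integrable scalar random variable $Z$ satisfies
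\begin{equation}\label{eq:bessel}
\|\E[Z\Theta(z)]\|^2\le2\E[Z^2].
\end{equation}

{\em Bias.} The second term of $Y$ is independent of $z$, so it does not contribute to $\E[Y\Theta]$. By Lemma~\ref{lem:ml}(b), the mean of the first term given $z$ is within $\beta$ of $h_k(z)$. Thus \eqref{eq:bessel} yields
\begin{equation}\label{eq:bias}
\|\E[Y\Theta(z)]-\E[h_k(z)\Theta(z)]\|\le\sqrt2\beta .
\end{equation}

{\em Second moment.} Let $U\triangleq\phi(x_k+S_kz,\omega)-\phi(x_k+S_kz',\omega)$. For fixed $\omega$, this is a centered $2\sqrt2\,rL(\omega)$-Lipschitz function of the standard Gaussian vector $(z,z')$. Gaussian concentration gives $\E[U^4\mid\omega]^{1/2}\le Cr^2L(\omega)^2$. By the Minkowski and Jensen inequalities,
\[
\big\|\E[U^2\mid z]\big\|_{L^2}\le\E\big[\E[U^4\mid\omega]^{1/2}\big]\le Cs^2 .
\]
Put $W(z)\triangleq\E[Y^2\mid z]$. Lemma~\ref{lem:ml}(b) gives $W(z)\le3\E[U^2\mid z]+84s^2$, so $\|W\|_{L^2}\le Cs^2$. Given $\zeta_k$, the vectors $Y_i\Theta(z_i)$ are independent and identically distributed, and $z$ is still standard Gaussian. Using \eqref{eq:bessel} conditionally on $\zeta_k$, we obtain
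\begin{align}
\E\Big\|\frac1n\sum_{i=1}^nY_i\Theta(z_i)\Big\|^2&\le\E\big\|\E[Y\Theta(z)\mid\zeta_k]\big\|^2+\frac1n\E\big[W(z)\|\Theta(z)\|^2\big]\notag\\
&\le2\E[W]+\frac1n\|W\|_{L^2}\big(\E\|\Theta\|^4\big)^{1/2}\le Cs^2.\label{eq:second}
\end{align}

With $\Theta(z)=z$, relations \eqref{eq:bias} and \eqref{eq:second} are part (a). With $\Theta(z)=(zz^T-I)u$ and $u$ arbitrary, they give $\|\E[M_k]-\bar M_k\|\le\sqrt2\beta$ and $\E[M_k^2]\preceq Cs^2I$. For real $t$ we have $|\clip(t)|\le|t|$ and $|\clip(t)-t|\le pt^2$. In an eigenbasis of $M_k$, these read
\[
\Delta_k^2\preceq\rho^2M_k^2,\qquad-p\rho^2M_k^2\preceq\Delta_k-\rho M_k\preceq p\rho^2M_k^2 .
\]
Part (b) follows, since $\rho^2s^2=1/(4p^4K)$ and $\rho\beta=1/(2p^3K)$.
\end{proof}

\subsection{Rate and complexity statements}\label{sec:rate}
Fix a minimizer $x^*$ of $f$ on $\X$, and let $w_k\triangleq S_k^{-1}(x_k-x^*)$, so that $\|w_0\|\le R$. Let $\tau$ be the first $k<K$ with $\|S_k\|>2r$ or $\|w_k\|>pR$, and let $\tau=K$ if there is none. Because of the clipping, $A_k$, $S_k$, and $w_k$ are bounded random variables. We will use the following fact, obtained by iterating the inequality for the stopped process. If $Z_k\ge0$ is adapted, $Z_0$ is deterministic, and $a\ge0$, then
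\begin{equation}\label{eq:gron}
\E_k[Z_{k+1}]\le(1+\tfrac CK)Z_k+a\ \mbox{ on }\{k<\tau\}\mbox{ for all }k\quad\implies\quad\E[Z_\tau]\le e^C(Z_0+Ka).
\end{equation}

\begin{lemma}[\bf Properties of the metric]\label{lem:metric}\

\noindent{\bf(a)} $\PP(\|S_\tau\|>2r)\le Cn4^{-p}$.

\noindent{\bf(b)} $\gamma\,\E\big[\sum_{k<\tau}\tr\bar M_k\big]\le CR^2$.
\end{lemma}
\begin{proof}
{\bf(a)} The Lieb--Thirring inequality \cite[Sec.~IX.2]{Bhatia} states that $\tr[(SPS)^p]\le\tr(S^pP^pS^p)$ for positive semidefinite $S,P$ and $p\ge1$. Since $A_{k+1}^{-1}=S_k(I+\Delta_k)^{-1}S_k$, it gives
\[
\tr A_{k+1}^{-p}\le\tr\big(A_k^{-p}(I+\Delta_k)^{-p}\big).
\]
For $|t|\le1/(2p)$, Taylor's theorem gives $(1+t)^{-p}\le1-pt+Cp^2t^2$. By Lemma~\ref{lem:mom}(b) and $\bar M_k\succeq0$, we have $\E_k[(I+\Delta_k)^{-p}]\preceq(1+C/K)I$ on $\{k<\tau\}$. Hence \eqref{eq:gron} yields $\E\|S_\tau\|^{2p}\le\E[\tr A_\tau^{-p}]\le Cnr^{2p}$. Now apply Markov's inequality.

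{\bf(b)} On $\{k<\tau\}$, the function $h_k$ is $2s$-Lipschitz, so $\tr\bar M_k\le2s\sqrt n$. If $R\ge\sqrt{nK}$, the claim follows from $2\gamma Ks\sqrt n=2R\sqrt{nK}\le2R^2$.

Otherwise $R\ge np^3$. Put $a_k\triangleq r^2\tr A_k$, so that $a_0=n$ and $a_{k+1}=a_k+r^2\tr(A_k\Delta_k)$. By Lemma~\ref{lem:smooth}(i),
\[
\tr(A_k\bar M_k)=\E_k\big[z^TS_k^{-1}\nabla f(x_k+S_kz)\big]\le L_0\sqrt{\tr A_k}.
\]
Thus $r^2\rho\tr(A_k\bar M_k)\le\rho s\sqrt{a_k}\le\sqrt{a_k/K}\le a_k/K+1$. With Lemma~\ref{lem:mom}(b), this gives $\E_k[a_{k+1}]\le(1+C/K)a_k+1$ on $\{k<\tau\}$. By \eqref{eq:gron}, $\E[a_\tau]\le C(n+K)$. The arithmetic-geometric mean inequality and Jensen's inequality then give
\[
\E[\ln\det(r^2A_\tau)]\le n\ln(\E[a_\tau]/n)\le Cnp .
\]
On the other hand, $\ln\det(r^2A_\tau)=\sum_{k<\tau}\ln\det(I+\Delta_k)$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, Lemma~\ref{lem:mom}(b) gives $\E_k[\ln\det(I+\Delta_k)]\ge\rho\tr\bar M_k-Cn/K$ on $\{k<\tau\}$. Therefore $\rho\,\E[\sum_{k<\tau}\tr\bar M_k]\le Cnp$. Multiplying by $\gamma/\rho=2p^2R$ gives the bound $Cnp^3R\le CR^2$.
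\end{proof}

\begin{theorem}[\bf Rate and complexity statements]\label{thm:main}
Suppose Assumption~\ref{ass} holds and $0<\epsilon\le L_0D$. There are absolute constants $C_0$ and $C_1$ for which the following hold, in the notation of \eqref{eq:const}.

\noindent{\bf(a)} For every $K\ge1$, the output $\bar x$ of Algorithm~\ref{alg:up} satisfies $f(\bar x)-f^*\le C_1L_0D/\sqrt K$ with probability at least $1/2$.

\noindent{\bf(b)} The output $\hat x$ of Algorithm~\ref{alg:all} satisfies $\E[f(\hat x)]-f^*\le\epsilon$.

\noindent{\bf(c)} Algorithm~\ref{alg:all} uses

(c-1) $\tO(K_\epsilon)$ upper-level samples and variable-metric projections on $\X$;

(c-2) $\tO(nK_\epsilon)$ evaluations of $\tf$ and $\tO(\kappa^2nK_\epsilon)$ projections on $\Y$;

(c-3) in expectation, $\tO(N_\epsilon')$ lower-level samples and $\tO(nN_\epsilon')$ evaluations of $G$, where
\[
N_\epsilon'\triangleq N_\epsilon+\frac{n\sigma^2D^2}{\eta_0^2\epsilon^2}+\kappa^2K_\epsilon .
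\]
{\bf(d)} Suppose instead that every call of Algorithm~\ref{alg:low} draws its own stream, so that each lower-level sample is evaluated once. Then (a)--(c) remain true, except that the expected number of lower-level samples is $\tO(nN_\epsilon')$.
\end{theorem}
\begin{proof}
{\bf(a)} Let $d_k\triangleq S_k^{-1}(x_{k+1}-x_k)$. The vector $w_k+d_k$ is the Euclidean projection of $w_k-\gamma g_k$ onto $S_k^{-1}(\X-x^*)$. This set contains $0$ and $w_k$, so $\|w_k+d_k\|\le\|w_k-\gamma g_k\|$ and $\|d_k\|\le\gamma\|g_k\|$. Using $2d_k^T\Delta_kw_k\le\|d_k\|^2+\|\Delta_kw_k\|^2$ and $\|\Delta_k\|\le1$, we obtain
\begin{align*}
\|w_{k+1}\|^2&=(w_k+d_k)^T(I+\Delta_k)(w_k+d_k)\\
&\le\|w_k\|^2-2\gamma g_k^Tw_k+w_k^T\Delta_kw_k+\|\Delta_kw_k\|^2+3\gamma^2\|g_k\|^2 .
\end{align*}
On $\{k<\tau\}$ we have $\|w_k\|\le pR$. Since $\gamma\beta pR=\gamma^2s^2=R^2/K$, Lemma~\ref{lem:mom} gives
\begin{equation}\label{eq:drift}
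\E_k\|w_{k+1}\|^2\le\|w_k\|^2-2\gamma\bar g_k^Tw_k+\rho\,w_k^T\bar M_kw_k+CR^2/K .
\end{equation}
On the same event, apply Lemma~\ref{lem:smooth}(ii) to $h_k$ with $L=2s$, $v=-w_k$, and $\lambda=1/(p^2R)$. Here $h_k(0)=f(x_k)$, $h_k(v)=f^*$, and $\gamma\lambda/2=\rho$. After multiplication by $2\gamma$, the lemma reads
\[
2\gamma(f(x_k)-f^*)\le2\gamma\bar g_k^Tw_k-\rho\,w_k^T\bar M_kw_k+4\gamma\tr\bar M_k+12\cdot2^{-p}\frac{R(n+pR)}{\sqrt K}.
\]
The last term is at most $24R^2/K$, because $2^p\ge p^2nK$. Add this inequality to \eqref{eq:drift}, sum over $k<\tau$, and take expectations. By Lemma~\ref{lem:metric}(b),
\begin{equation}\label{eq:total}
\E\|w_\tau\|^2+2\gamma\,\E\Big[\sum_{k<\tau}(f(x_k)-f^*)\Big]\le CR^2 .
\end{equation}
All terms on the left are nonnegative. Markov's inequality and Lemma~\ref{lem:metric}(a) give
\[
\PP(\tau<K)\le\PP(\|w_\tau\|>pR)+\PP(\|S_\tau\|>2r)\le C/p^2 .
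\]
A standard Gaussian vector has norm above $\sqrt n+\sqrt{2p}$ with probability at most $e^{-p}$, and $\sqrt n+\sqrt{2p}\le2\sqrt{np}$. So all $2nK$ Gaussian vectors have norm at most $2\sqrt{np}$, except with probability $2nKe^{-p}\le2/p^2$. Fix $C_0$ so large that these two failure probabilities sum to at most $1/4$.

Outside the two failure events, $\tau=K$ and every perturbation has norm at most $4r\sqrt{np}\le\eta_0$. The actual and ideal runs then coincide. By \eqref{eq:total} and Markov's inequality, with probability at least $3/4$,
\[
\frac1K\sum_{k<\tau}(f(x_k)-f^*)\le\frac{C_1R^2}{\gamma K}=\frac{C_1L_0D}{\sqrt K}
\]
for an absolute constant $C_1$. A union bound and the convexity of $f$ prove (a).

{\bf(b)} Every $u_j$ lies in $\X$, so $f(u_j)-f^*\le L_0D$. By (a) and independence,
\[
\E\big[\min_jf(u_j)\big]-f^*\le\epsilon/3+2^{-J}L_0D\le2\epsilon/3 .
\]
Let $V_0\triangleq\frac1N\sum_i\phi(x_0,\omega_i)-f(x_0)$ and $E_j\triangleq V_j-V_0-f(u_j)$. Condition on $u_1,\dots,u_J$. Replacing $\hat y_j$ by $y(u_j)$ changes $V_j$ by at most $\epsilon/(12\sqrt J)$ in $L^2$, by Lemma~\ref{lem:ml}(a). After this replacement, $E_j$ is a centered average of $N$ independent copies of $\phi(u_j,\omega)-\phi(x_0,\omega)$. Its $L^2$ norm is then at most $L_0D/\sqrt N\le\epsilon/(12\sqrt J)$. Hence $\E[\max_j|E_j|]\le(\sum_j\E[E_j^2])^{1/2}\le\epsilon/6$. The claim follows from $f(\hat x)\le\min_jf(u_j)+2\max_j|E_j|$.

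{\bf(c)} There are at most $JK=\tO(K_\epsilon)$ iterations. Each uses one seed, one projection on $\X$, and $2n$ values of $\hat\phi$. Since $T=\tO(\kappa^2)$, Lemma~\ref{lem:ml}(c) gives (c-1) and (c-2). The $2n$ values in an iteration read the same lower-level samples, whose expected number is $\tO(\kappa^2+\sigma^2/s^2)$. The expected number of evaluations of $G$ is at most $2n$ times this bound. Now (c-3) follows from
\[
\frac K{s^2}=\frac{KR^2}{L_0^2D^2}\le\frac{CR^2}{\epsilon^2},\qquad R^2=\tO\Big(\min\{n^2,nK_\epsilon\}+\frac{nD^2}{\eta_0^2}\Big).
\]
The selection step adds $\tO(K_\epsilon)$ upper-level samples and evaluations, $\tO(\kappa^2)$ projections on $\Y$, and $\tO(\kappa^2+\sigma^2/\epsilon^2)$ lower-level samples and evaluations. These are within the stated bounds.

{\bf(d)} The proof of Lemma~\ref{lem:ml}(b) uses only the marginal laws of the $y^{(j)}(x)$ and their independence from $(\omega,\ell)$. In \eqref{eq:second}, condition on the shared pair $(\omega,\ell)$ in place of $\zeta_k$. The summands are again independent and identically distributed, and the rest of the argument is unchanged.
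\end{proof}

\begin{remark}[\bf Reading the bounds]\

\noindent(i) When the problem constants are fixed, $N_\epsilon'=\mathcal O(N_\epsilon)$, because $N_\epsilon\ge n\sigma^2/\epsilon^2$. The second term of $N'_\epsilon$ is at most $N_\epsilon$ whenever $\eta_0\ge\max\{D/\sqrt n,\epsilon/L_0\}$, and the third does not depend on $n$.

\noindent(ii) The bound $\Omega(K_\epsilon)$ on upper-level samples is classical and holds for linear objectives with no lower level \cite{NY}. The evaluation count $nK_\epsilon$ is the minimax rate of two-point methods for single-level problems \cite{DJWW,Shamir}.

\noindent(iii) An iteration costs more arithmetic than one in \cite{CSY}. It needs eigendecompositions of $n\times n$ matrices and the minimization of a strongly convex quadratic over $\X$. Neither step uses samples.
\end{remark}

\section{Lower bounds and the role of sample reuse}
Section~\ref{sec:lower} shows that $N_\epsilon$ cannot be improved. Section~\ref{sec:single} discusses schemes that evaluate each lower-level sample once.

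\subsection{A matching lower bound}\label{sec:lower}
A {\em $Q$-evaluation scheme} is any randomized adaptive procedure that evaluates $\tf$ at no more than $Q$ points of $\R^n\times\R^m$ and returns a point of $\X$. It knows $\X$, $\Y$, and the constants in Assumption~\ref{ass}. Each lower-level sample that it draws reveals the whole function $G(\bullet,\bullet,\xi)$, and its computation is unrestricted.

In the hard instance, $y(x)$ is a constant vector $\theta$. Unless the scheme has located $\theta$ very accurately, it sees only an approximation of $f$ that carries no information about the minimizer. We first construct $f$. The next lemma is a short explicit version of the phenomenon found in \cite{LR}.

\begin{lemma}[\bf A hidden direction]\label{lem:hard}
Let $b>0$, $0<a\le L_0b$, and $\alpha\in(0,1]$. Put $L\triangleq\min\{L_0,a/(\alpha b)\}$ and $\delta\triangleq2a^2\alpha/(Lb)$. For a unit vector $w\in\R^n$, define
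\begin{gather*}
h_w(x)\triangleq\max\{u^Tx:\ \|u\|\le1,\ u^Tw\le\alpha\},\\
f_w(x)\triangleq\max\{Lh_w(x)-2a,\ -\tfrac abw^Tx\},\qquad f_0(x)\triangleq\max\{L\|x\|-2a,\ 0\}.
\end{gather*}
(i) $f_w$ is convex and $L_0$-Lipschitz, $f_w(bw)=-a$, and $f_w(x)\ge0$ whenever $w^Tx\le0$.

\noindent(ii) If $|w^Tx|\le\alpha\|x\|$, then $|f_w(x)-f_0(x)|\le\delta$.
\end{lemma}
\begin{proof}
(i) The function $f_w$ is a maximum of affine functions with slopes of norm at most $\max\{L,a/b\}\le L_0$. Also $Lh_w(bw)\le L\alpha b\le a$. The remaining assertions follow from the definition.

(ii) For such $x$ we have $h_w(x)=\|x\|$. Put $q\triangleq a\alpha/b$, so that $q\le L$, $\delta=2aq/L$, and $|\frac abw^Tx|\le q\|x\|$. If $\|x\|\le2a/L$, then $|f_w(x)-f_0(x)|\le q\|x\|\le\delta$. Otherwise $f_0(x)=L\|x\|-2a$, and
\[
0\le f_w(x)-f_0(x)\le\max\{0,\ 2a-(L-q)\|x\|\}\le2aq/L.\qedhere
\]
\end{proof}

\begin{theorem}[\bf Lower bound on lower-level samples]\label{thm:lower}
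Let $L_0,\tL,D,\mu_F,\nu,\eta_0>0$, $L_F\ge\mu_F$, and $0<\epsilon\le L_0D/32$. Let $n,Q\ge1$ and $m\ge\Lambda\triangleq\ln(64Q)$. There are balls $\X\subset\R^n$ and $\Y\subset\R^m$, and a family of instances on them that satisfy Assumption~\ref{ass} with deterministic $\tf$, for which the following holds. If a $Q$-evaluation scheme returns an $\epsilon$-solution and draws at most $\bar N$ lower-level samples in expectation on every instance of the family, then
\[
\bar N\ \ge\ c\,\frac{\sigma^2}{\epsilon^2}\min\Big\{\frac{n^2}{\Lambda^2},\frac{nK_\epsilon}\Lambda\Big\}\ \ge\ \frac{cN_\epsilon}{\Lambda^2}.
\]
\end{theorem}
\begin{proof}
{\em The instances.} Apply Lemma~\ref{lem:hard} with $b=D/2$, $a=16\epsilon$, and $\alpha=\min\{1,\sqrt{2\Lambda/n}\}$. Let $\varrho\triangleq e^2\delta/\tL$, $\X=b\B\subset\R^n$, and $\Y=\varrho\B\subset\R^m$. For a unit vector $w$ and $\theta\in\Y$, set
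\begin{gather*}
G(x,y,\xi)\triangleq\mu_F(y-\xi),\qquad\xi\sim N\Big(\theta,\frac{\nu^2}{m\mu_F^2}I\Big),\\
\tf(x,y)\triangleq\mathrm{median}\big\{f_w(x)-\tL\|y-\theta\|,\ f_0(x),\ f_w(x)+\tL\|y-\theta\|\big\}.
\end{gather*}
Then $F(x,y)=\mu_F(y-\theta)$, the variance of $G$ is $\nu^2$, and $y(x)=\theta$. The function $\tf$ is $\tL$-Lipschitz in $y$, and the implicit objective is $f_w$. So Assumption~\ref{ass} holds. By Lemma~\ref{lem:hard}(ii),
\begin{equation}\label{eq:blind}
|w^Tx|\le\alpha\|x\|\ \mbox{ and }\ \|y-\theta\|\ge e^{-2}\varrho\quad\implies\quad\tf(x,y)=f_0(x).
\end{equation}

{\em Truncation.} Suppose, for a contradiction, that $8\bar N\le\nu^2/(\mu_F\varrho)^2$, and let $N\triangleq\lfloor8\bar N\rfloor$. Modify the scheme so that it stops and returns $0$ if it asks for more than $N$ samples. By Markov's inequality, this happens with probability at most $1/8$, and the original error exceeds $8\epsilon$ with probability at most $1/8$. So on every instance the modified scheme has error above $8\epsilon$ with probability at most $1/4$.

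{\em A reference run.} Draw $w$ uniformly from the unit sphere and, independently, $\theta$ uniformly from $\Y$. Run the modified scheme with the true samples $\xi_1,\dots,\xi_N$, but answer every evaluation at $(x,y)$ by $f_0(x)$. The evaluation points $(x_i,y_i)$, $i\le Q$, and the output $\hat x$ of this run are functions of the samples and the internal randomness. They are therefore independent of $w$.

It follows that $w^T\hat x\le0$ with probability at least $1/2$. For fixed $x$ and $\alpha<1$, the spherical cap bound \cite[Lemma~2.2]{Ball} gives $\PP(|w^Tx|>\alpha\|x\|)\le2e^{-n\alpha^2/2}=2e^{-\Lambda}$. For $\alpha=1$ this probability is zero. So some $x_i$ violates the first condition in \eqref{eq:blind} with probability at most $2Qe^{-\Lambda}=1/32$.

Let $\mathcal A$ be the event that $\|y_i-\theta\|<e^{-2}\varrho$ for some $i$. Let $\PP_0$ be the law under which the samples have mean $0$ instead of $\theta$, with everything else unchanged. Under $\PP_0$, the points $y_i$ are independent of $\theta$, and comparing volumes gives $\PP_0(\mathcal A)\le Qe^{-2m}$. The Gaussian likelihood ratio $Z=d\PP/d\PP_0$ satisfies
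\[
\E_{\PP_0}[Z^2\mid\theta]=\exp\big(Nm\mu_F^2\|\theta\|^2/\nu^2\big)\le e^m .
\]
By the Cauchy--Schwarz inequality, $\PP(\mathcal A)\le(Qe^{-m})^{1/2}\le1/8$.

{\em Conclusion.} With probability at least $\frac12-\frac1{32}-\frac18>\frac14$, we have $w^T\hat x\le0$ and every evaluation point satisfies both conditions in \eqref{eq:blind}. By induction over the evaluations, the true run then coincides with the reference run. Its error is at least $a=16\epsilon$ by Lemma~\ref{lem:hard}(i), which contradicts the truncation step. Hence
\[
8\bar N>\frac{\nu^2}{\mu_F^2\varrho^2}=\frac{\sigma^2}{e^4\delta^2},\qquad\mbox{where}\quad\delta=2\max\Big\{a\alpha^2,\frac{a^2\alpha}{L_0b}\Big\}\le C\epsilon\max\Big\{\frac\Lambda n,\sqrt{\frac\Lambda{nK_\epsilon}}\Big\}.\qedhere
\]
\end{proof}

Algorithm~\ref{alg:all} is a $Q$-evaluation scheme with $Q=\tO(nK_\epsilon)$. For any budget $Q$ that is at least this large and polynomial in $n$ and $1/\epsilon$, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the worst-case lower-level sample complexity is $N_\epsilon$ up to logarithms, with the other constants fixed. In the hard instances $G$ does not depend on $x$ and $\tf$ is jointly Lipschitz. Further regularity of the lower-level map would therefore not reduce this complexity.

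\subsection{Schemes without sample reuse}\label{sec:single}
Reuse is necessary for the bound $N_\epsilon$. Given a convex $1$-Lipschitz function $h$, take $m=1$, $\tf(x,y)=y$, and $G(x,y,\xi)=y-h(x)-\xi$ with $\xi\sim N(0,1)$, and let $\Y$ be an interval containing $h(\X_0)$. Then $f=h$, and an evaluation of $G$ with a fresh sample is exactly a noisy value of $h$. Rajaraman and Han \cite{RH} prove that, for large $n$, finding an $\epsilon$-solution takes $\Omega(\min\{n^{5/2}\epsilon^{-2},n^2\epsilon^{-4}\})$ such values in the worst case. They show this both on the unit ball and with unconstrained queries. Their bound exceeds $\min\{n^2\epsilon^{-2},n\epsilon^{-4}\}$ by a factor of at least $\sqrt n$. It matches Theorem~\ref{thm:main}(d) up to logarithms when $\epsilon\ge n^{-1/4}$.

For small $\epsilon$, the exponent $3$ of $n$ in Theorem~\ref{thm:main}(d) can be lowered at the price of many more upper-level samples. We use the following result \cite[Thm.~1(a)]{ODG}, which makes no claim about running time. Let $h$ be convex on a compact convex subset of $\R^n$, and suppose that a query at $x$ returns, with fresh randomness, a number with mean $h(x)$ and second moment at most $\Gamma^2$. Then, for $\epsilon\le\Gamma$, a deterministic budget of $n^{2+1/\sqrt2}\,\Gamma^2\epsilon^{-2}\,\mathrm{polylog}(2+n\Gamma/\epsilon)$ queries suffices for expected error $\epsilon$.

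\begin{proposition}[\bf Reduction to one-point feedback]
Suppose Assumption~\ref{ass} holds with $\X$ in place of $\X_0$, and $0<\epsilon\le L_0D$. An $\epsilon$-solution can be computed from $\tO(n^{2+1/\sqrt2}K_\epsilon)$ upper-level samples and an expected $\tO\big(n^{2+1/\sqrt2}(\sigma^2\epsilon^{-2}+\kappa^2K_\epsilon)\big)$ lower-level samples, each of the latter evaluated once. Here the logarithms do not involve $\eta_0$.
\end{proposition}
\begin{proof}
In \eqref{eq:ml}, drop the indicator, use separate streams, and take $\delta_j^2=2^{-j}(j+1)^{-2}L_0^2D^2/\tL^2$. Since $\sum_j2^j\delta_j^2\le CL_0^2D^2/\tL^2$, the proof of Lemma~\ref{lem:ml}(b) gives $\E[\Err]=0$ and $\E[\Err^2]\le CL_0^2D^2$. Answer a query at $x$ by the difference of the surrogates at $x$ and $x_0$, computed with a common fresh pair $(\omega,\ell)$. The answer has mean $f(x)-f(x_0)$ and second moment at most $CL_0^2D^2$. The cited result gives expected error $\epsilon/2$ after $Q=\tO(n^{2+1/\sqrt2}K_\epsilon)$ queries.

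Now stop and return $x_0$ as soon as a level exceeds $\lceil\log_2(2QL_0D/\epsilon)\rceil$. This has probability at most $\epsilon/(2L_0D)$, so it adds at most $\epsilon/2$ to the expected error. As in Lemma~\ref{lem:ml}(c), a query then uses $\tO(\kappa^2+\sigma^2/(L_0D)^2)$ lower-level samples in expectation.
\end{proof}

\section{Concluding remarks}
For single-stage SMPECs with a convex implicit objective, one scheme attains the optimal number of samples at both levels, up to logarithms, among schemes with polynomially many objective evaluations. These numbers are $\epsilon^{-2}$ at the upper level and $\min\{n^2\epsilon^{-2},n\epsilon^{-4}\}$ at the lower level. We have not determined the optimal number of evaluations of $G$, and we have not optimized the logarithmic factors. The scheme is tuned to a target accuracy and to known problem constants. We do not address almost sure convergence of the iterates or the nonconvex regime, both of which are treated in \cite{CSY}.

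\end{document}
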